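# Exact Minimax Risks for Trigonometric, Band-Limited and Polynomial Functionals in the Gaussian Convolution Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y_j=X_j+\varepsilon_j$, $j=1,\dots,n$, where $X_j$ has an unknown density $g$ and the independent error $\varepsilon_j$ has the standard normal density $\varphi$. We determine the asymptotic minimax risk, constant included, for estimating $\Gamma_f(y)=\int f(x)g(x)\varphi(y-x)\,dx$.

If $f$ is a trigonometric polynomial of degree $\ell\ge1$ and $g$ is unrestricted, the pointwise risk and all $\mathbb L_p(\mathbb R)$-risks, $2\le p\le\infty$, are equivalent to constant multiples of $e^{\ell\sqrt{\log n}}/\sqrt n$. This closes the logarithmic gaps left by Matias and Taupin. The constants are values of extremal problems involving a Szegő function and, for $p>2$, a Gaussian analytic function. One estimator attains all of them. The $\mathbb L_p$ result extends, with a rate depending on $f$, to every bounded nonconstant $f$ with compact spectrum.

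If $f$ is a polynomial of degree $k\ge1$, we find the pointwise constant, and the $\mathbb L_p$ constants under a bound on the moment of order $2k$. No moment of lower order gives the same rates.

*Key words:* convolution model, linear functionals, exact minimax constant, outer function, Gaussian analytic function.

*Mathematics Subject Classification:* 62G05, 62G20, 62C20, 30H10.

## 1. Introduction

Let
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$
where all the variables $X_j,\varepsilon_j$ are independent, $X_j$ has an unknown density $g$, and $\varepsilon_j$ has the standard normal density $\varphi$. The observations have density $h=g*\varphi$. For a known real function $f$, the object to be estimated is
$$\Gamma_f(y)=\int f(x)g(x)\varphi(y-x)\,dx,\qquad y\in\mathbb R .$$
Since $\mathbb E(f(X)\mid Y=y)=\Gamma_f(y)/h(y)$, this functional arises in errors-in-variables regression (Taupin [19]) and in empirical Bayes estimation.

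We treat polynomials $f$ and *band-limited* functions $f$. For $\ell>0$, let $\mathcal B_\ell$ be the set of bounded continuous real functions whose spectrum (the support of the distributional Fourier transform) lies in $[-\ell,\ell]$ and contains $\ell$. It contains the trigonometric polynomials of degree $\ell$, and also functions such as $\sin(\ell x)/x$. Throughout,
$$u^\star(t)=\int e^{itx}u(x)\,dx,\qquad C=\sqrt{\log n},\qquad F=f*\varphi .$$
The function $F$ is entire.

**The estimators.** The plug-in deconvolution estimator of [19] and [15], with the sine kernel and cut-off $C$, is
$$\widehat\Gamma_n(y)=\frac1n\sum_{j=1}^n k_n(y,Y_j),\qquad k_n(y,x)=\frac1{2\pi}\int_{-C}^{C}e^{it(x-y)}F(y-it)\,dt. \tag{1}$$
For polynomials we only smooth the cut-off. Given $\epsilon\in(0,1/2]$, take a kernel $K$ such that $K^\star$ is smooth, even, and lies between the indicators of $[-1-\epsilon,1+\epsilon]$ and $[-1-2\epsilon,1+2\epsilon]$. With $K_C(x)=CK(Cx)$, put
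$$\widehat h=\frac1n\sum_{j=1}^nK_C(\cdot-Y_j),\qquad \widehat\Gamma_{n,\epsilon}=\sum_{j=0}^{\deg f}\frac{F^{(j)}\,\widehat h^{(j)}}{j!}. \tag{2}$$

For $f\in\mathcal B_\ell$ we add a correction to (1). Let $P_t(x)=t/(\pi(t^2+x^2))$ be the Poisson kernel. If $v\ge0$ is bounded and $\log v$ is integrable against $P_1$, let $O_v$ be its Szegő function. This is the outer function on the upper half-plane, unique up to a unimodular constant, such that
$$|O_v(y+it)|^2=\exp\{P_t*\log v\,(y)\}.$$
Its boundary values satisfy $|O_v|^2=v$ almost everywhere (see [13]).

Let $n_0=\lceil\sqrt n\rceil$, $N=n-n_0$ and $\delta=C^{-1/2}$. From $Y_1,\dots,Y_{n_0}$ form the density estimator with kernel $\sin(Cx)/(\pi x)$, and truncate it to $[0,1]$. Call the result $\widetilde h$, and put $O=O_{\widetilde h+\delta}$. Our estimator is
$$\widetilde\Gamma_n(y)=\frac1N\sum_{j>n_0}\big[k_n(y,Y_j)+d_n(y,Y_j)\big], \tag{3}$$
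where
$$d_n(y,x)=\frac1\pi\operatorname{Re}\left[\frac{F(y-iC)\,e^{iC(x-y)}}{\ell+i(x-y)}\left(\frac{O(y+i\ell)}{O(x)}-1\right)\right].$$

Two classical ideas lie behind (3). The kernel $k_n$ turns out to be close to a modulated Cauchy kernel. As in Carleman's formulas [1], such a kernel can be multiplied by a bounded analytic weight at almost no cost in bias. Choosing the weight that minimizes the variance is Szegő's extremal problem.

**Minimax risks.** Let $\mathcal G$ be the set of all probability densities. Put $\mathcal H=\{g*\varphi:g\in\mathcal G\}$ and $\mathcal G_r(A)=\{g\in\mathcal G:\int|y|^rh(y)\,dy\le A\}$. For our functions $f$, the functional $\Gamma_f$ is defined for every $g\in\mathcal G$. We study
$$R_n(f,y_0)=\inf_{T}\sup_{g\in\mathcal G}\mathbb E^{1/2}[T-\Gamma_f(y_0)]^2,\qquad R_{n,p}(f,\mathcal G')=\inf_T\sup_{g\in\mathcal G'}\mathbb E\|T-\Gamma_f\|_p ,$$
where $T$ ranges over all estimators and $2\le p\le\infty$. We write $R_{n,p}(f)$ when $\mathcal G'=\mathcal G$.

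**Previous results.** The closest work is that of Matias and Taupin [15], which builds on [19]. For polynomials of degree $k$ they obtained the rate $(\log n)^{(2k+1)/4}/\sqrt n$, multiplied by $\sqrt{\log\log n}$ when $p=\infty$. Their $\mathbb L_p$ upper bound requires a moment of order $pk$, and moments of all orders when $p=\infty$. Their Remark 2 points out that the constants in the pointwise bounds do not match.

For sine or cosine polynomials of degree $\ell$, their bounds do not match in order. With $e_n=e^{\ell\sqrt{\log n}}/\sqrt n$, they are, up to constants:

| Risk | Lower bound in [15] | Upper bound in [15] |
|---|---|---|
| pointwise | $e_n(\log n)^{-1/4}$ | $e_n$ |
| $2\le p<\infty$ | none | $e_n$ |
| $p=\infty$ | $e_n(\log n)^{-3/4}\sqrt{\log\log n}$ | $e_n\sqrt{\log\log n}$ |

General linear functionals of $g$ were later studied over smoothness classes by Butucea and Comte [3] and Pensky [16]. Their rates are expressed through decay conditions on Fourier transforms that do not capture the factor $e^{\ell|t|}$ occurring here. Polyanskiy and Wu [17] characterize the minimax risk of a scalar linear functional, up to constants, by a modulus of continuity, which must then be evaluated. Kim [11] and Kim and Guntuboyina [12] give the order of the $\mathbb L_2$-risk for $h$. Kang, Polyanskiy and Teh [10] study the empirical Bayes regret for $\mathbb E(f(X)\mid Y)$. For compactly supported priors they find its order when $f$ is a monomial, and bound the total regret by $n^{o(1)}$ when $f$ is trigonometric.

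Exact constants are known for classes of analytic functions; see Golubev and Levit [4], Golubev, Levit and Tsybakov [5], and Guerre and Tsybakov [6]. Mason [14] and Stepanova [18] give related $\mathbb L_p$ upper bounds for densities. Our constants for polynomials have the form suggested by these works. Those for band-limited functions are of a different kind.

**Results.** For bounded $v\ge0$ put $s_v=\exp\{P_\ell*\log v\}$, with $e^{-\infty}=0$. Let $\xi$ be the centered, circularly symmetric complex Gaussian process with
$$\mathbb E\,\xi(y)\overline{\xi(y')}=\frac{2\ell}{2\ell-i(y-y')}.$$
Define
$$S(\ell)=\sup_{h\in\mathcal H}s_h(0),\qquad B_p(\ell)=\sup_{h\in\mathcal H}\mathbb E\big\|\sqrt{s_h}\,\xi\big\|_p,\qquad \kappa_p=\Big(\frac1{2\pi}\int_0^{2\pi}|\cos x|^pdx\Big)^{1/p},$$
with $\kappa_\infty=1$. For $f\in\mathcal B_\ell$ put
$$M(t)=\sup_{y\in\mathbb R}|F(y+it)|,\qquad r_n=\frac{M(\sqrt{\log n})}{\sqrt n}.$$
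Our main result (Theorems 3.2, 4.2 and 5.2) is that, for every $f\in\mathcal B_\ell$, $y_0\in\mathbb R$ and $2\le p\le\infty$,
$$R_{n,p}(f)\sim\frac{\kappa_pB_p(\ell)}{\sqrt{\pi\ell}}\;r_n,\qquad R_n^2(f,y_0)=\frac{S(\ell)}{2\pi\ell}\,\frac{|F(y_0+iC)|^2}{n}+o(r_n^2). \tag{4}$$
The estimator (3), which depends on neither $p$ nor $y_0$, attains both expressions.

In particular, all three risks in the table are equivalent to constant multiples of $e_n$. For $p=\infty$, neither bound of [15] has the right order. We have $B_2(\ell)=1$ and explicit two-sided bounds on $S(\ell)$. We do not have closed forms for $S(\ell)$, or for $B_p(\ell)$ with $p>2$.

For polynomials of degree $k\ge1$ we find the exact pointwise constant. We also find the exact $\mathbb L_p$ constants over $\mathcal G_{2k}(A)$, for $A>\int y^{2k}\varphi$ and all $2\le p\le\infty$, and show that the moment order $2k$ cannot be lowered.

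Section 2 collects properties of the functionals. The pointwise results are stated in Section 3, and the $\mathbb L_p$ upper and lower bounds in Sections 4 and 5. They are proved in Sections 6 and 7. Technical lemmas are proved in Section 8.

## 2. Properties of the Functionals and of the Constants

We always take $n$ large. The sign $\lesssim$ denotes inequality up to a constant that may depend on $f$ and on objects fixed in the argument. It never depends on $n$ or on the unknown $g$.

**Lemma 2.1.** *Let $f$ be a polynomial or belong to $\mathcal B_\ell$. If $\gamma\in\mathbb L_1$ and $u=\gamma*\varphi$, then*
$$\int f(x)\gamma(x)\varphi(y-x)\,dx=\Gamma[u](y):=\frac1{2\pi}\int e^{-ity}F(y-it)\,u^\star(t)\,dt .$$
*In particular $\Gamma_f=\Gamma[h]$. If $f$ is a polynomial of degree $k$, then $\Gamma[u]=\sum_{j\le k}F^{(j)}u^{(j)}/j!$, and $F$ is a polynomial with the same leading term as $f$.*

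*Proof.* Completing the square gives $\int e^{-itx}f(x)\varphi(y-x)\,dx=e^{-ity-t^2/2}F(y-it)$. This is integrable in $t$, since $F$ grows at most exponentially. Apply Fourier inversion and Fubini's theorem. For a polynomial, expand $F(y-it)$ in powers of $t$. ∎

The next lemma, in the spirit of Wiman–Valiron theory, shows that far from the real axis a band-limited function behaves like a single exponential.

**Lemma 2.2.** *Let $f\in\mathcal B_\ell$.*

(i) *For all real $s,t$ we have $M(t+s)\le e^{\ell|s|}M(t)$. For $0\le t\le t'$ we have $M(t)\lesssim e^{-\ell(t'-t)/2}M(t')$.*

(ii) *As $t\to\infty$, uniformly for $y\in\mathbb R$ and $z$ in compact subsets of $\mathbb C$,*
$$F(y-it+z)=F(y-it)\,e^{i\ell z}+o(M(t)).$$

(iii) *Put $Q(y,t)=\partial_t[F(y-it)]-\ell F(y-it)$. Then $\sup_y|Q(y,t)|\lesssim M(t)$ for $t\ge0$, and*
$$M(0)+\int_0^C\sup_y|Q(y,t)|\,dt=o(M(C)).$$

*Proof.* Since $\varphi^\star$ has no zeros, $F$ has the same spectrum as $f$. Thus $F$ has exponential type $\ell$ and is bounded on horizontal lines. The first bound in (i) is the standard growth estimate for such functions [2, Chapter 6].

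The function $\log M$ is even, and convex by the three lines theorem. Its slope increases to some $\ell'\le\ell$, so $|F(z)|\le M(0)e^{\ell'|\operatorname{Im}z|}$. By the Paley–Wiener–Schwartz theorem the spectrum lies in $[-\ell',\ell']$, which forces $\ell'=\ell$. This proves the rest of (i), and shows that $M(t+s)/M(t)\to e^{\ell s}$ as $t\to\infty$.

Let $t_j\to\infty$ and $y_j\in\mathbb R$. The entire functions $z\mapsto F(y_j-it_j+z)/M(t_j)$ form a normal family. Every limit $G$ satisfies $|G(z)|\le|e^{i\ell z}|$, so $G(z)=G(0)e^{i\ell z}$ by Liouville's theorem. This proves (ii).

By Cauchy's estimates, $\sup_y|Q(y,t)|/M(t)$ is bounded and tends to zero. Together with (i), this gives (iii). ∎

Let $H^2$ be the Hardy space of the upper half-plane, with the $\mathbb L_2(\mathbb R)$ norm. Its reproducing kernel is $i/(2\pi(z-\bar z'))$. Hence, for any orthonormal basis $(\phi_j)$ of $H^2$, we can realize $\xi$ as
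$$\xi(y)=\Xi(y+i\ell),\qquad \Xi=\sqrt{4\pi\ell}\,\sum_{j\ge1}\zeta_j'\phi_j, \tag{5}$$
where the $\zeta_j'$ are independent standard complex normal variables. The function $\Xi$ is the Gaussian analytic function of the Hardy space [7], and $\mathbb E|\Xi(y+it)|^2=\ell/t$.

**Lemma 2.3.** *For $\ell>0$ and $2\le p\le\infty$,*
$$\frac1{2\pi(\ell+\sqrt{\ell^2+1})}\le S(\ell)\le\frac1{4\pi\ell},\qquad 0<B_p(\ell)<\infty,\qquad B_2(\ell)=1 .$$

The proof is in Section 8.

## 3. Pointwise Estimation: Matching Upper and Lower Bounds

For a polynomial $f$ of degree $k\ge1$ with leading coefficient $\beta$, put
$$b_n=\frac{|\beta|}{\sqrt{\pi(2k+1)}}\,\frac{(\log n)^{(2k+1)/4}}{\sqrt n}.$$

**Theorem 3.1.** *For such a polynomial and every $y_0\in\mathbb R$, we have $R_n(f,y_0)\sim(2\pi)^{-1/4}\,b_n$.*

The upper bound agrees with Proposition 3.1 of [15], evaluated at $\sup_{\mathcal H}h(y_0)=(2\pi)^{-1/2}$. The new part is the lower bound.

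**Theorem 3.2.** *Let $f\in\mathcal B_\ell$ and $y_0\in\mathbb R$. Both $R_n^2(f,y_0)$ and $\sup_{\mathcal G}\mathbb E[\widetilde\Gamma_n(y_0)-\Gamma_f(y_0)]^2$ are equal to*
$$\frac{S(\ell)}{2\pi\ell}\,\frac{|F(y_0+iC)|^2}{n}+o(r_n^2).$$
*The maximal mean squared error of the plug-in estimator* (1) *has the same expansion, with $(P_\ell*\varphi)(0)$ in place of $S(\ell)$.*

These expansions are asymptotic equivalences whenever $|F(y_0+iC)|\gtrsim M(C)$. Consider a trigonometric polynomial
$$f(x)=\sum_{j=0}^\ell(\beta_j\cos jx+\beta_j'\sin jx),\qquad \ell\ge1,\qquad \beta=\sqrt{\beta_\ell^2+\beta_\ell'^2}>0. \tag{6}$$
Convolution with $\varphi$ multiplies the $j$th term by $e^{-j^2/2}$. Therefore $|F(y+iC)|\sim\frac\beta2e^{\ell C-\ell^2/2}$ uniformly in $y$, and we obtain the following.

**Corollary 3.1.** *For $f$ as in* (6) *and every $y_0\in\mathbb R$,*
$$R_n(f,y_0)\sim\beta e^{-\ell^2/2}\sqrt{\frac{S(\ell)}{8\pi\ell}}\;\frac{e^{\ell\sqrt{\log n}}}{\sqrt n}.$$

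**Remark 1.** Jensen's inequality gives $(P_\ell*\varphi)(0)\ge\ell/(\pi(\ell^2+1))$. By Lemma 2.3, for $f$ as in (6), the maximal mean squared error of (1) asymptotically exceeds the minimax value by a factor of at least $4\ell^2/(\ell^2+1)\ge2$.

## 4. Upper Bounds for the $\mathbb L_p(\mathbb R)$-Risk

**4.1. Polynomial functions.** Let $m_p=(\int|x|^p\varphi(x)\,dx)^{1/p}$, and put
$$b_{n,p}=m_p\,\|\varphi\|_{p/2}^{1/2}\,b_n\quad(2\le p<\infty),\qquad b_{n,\infty}=(2\pi)^{-1/4}\sqrt{\log\log n}\;b_n .$$

**Theorem 4.1.** *Let $f$ be a polynomial of degree $k\ge1$, let $A>\int y^{2k}\varphi$, and let $2\le p\le\infty$. The estimator* (2) *satisfies*
$$\limsup_{n\to\infty}\ \sup_{g\in\mathcal G_{2k}(A)}b_{n,p}^{-1}\,\mathbb E\|\widehat\Gamma_{n,\epsilon}-\Gamma_f\|_p\le(1+2\epsilon)^{k+1/2}.$$

**4.2. Band-limited functions.** Here no condition on $g$ is needed.

**Theorem 4.2.** *Let $f\in\mathcal B_\ell$ and $2\le p\le\infty$. The estimator* (3) *satisfies*
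$$\limsup_{n\to\infty}\ \sup_{g\in\mathcal G}\ r_n^{-1}\,\mathbb E\|\widetilde\Gamma_n-\Gamma_f\|_p\le\frac{\kappa_pB_p(\ell)}{\sqrt{\pi\ell}}.$$

**Remark 2.** For polynomials, frequencies throughout $[-C,C]$ contribute to the error, which decorrelates on the scale $1/C$. This produces the factor $\sqrt{\log\log n}$ when $p=\infty$. For $f\in\mathcal B_\ell$, only frequencies within a bounded distance of $\pm C$ contribute. The error is then a fast oscillation whose random envelope varies on a fixed scale, and the factor disappears.

## 5. Lower Bounds

**5.1. Polynomial functions.**

**Theorem 5.1.** *Let $f$ be a polynomial of degree $k\ge1$ and let $2\le p\le\infty$.*

(i) *If $A>\int y^{2k}\varphi$, then $\liminf_n b_{n,p}^{-1}R_{n,p}(f,\mathcal G_{2k}(A))\ge1$. Hence, by Theorem 4.1, $R_{n,p}(f,\mathcal G_{2k}(A))\sim b_{n,p}$.*

(ii) *If $0<r<2k$ and $A>\int|y|^r\varphi$, then $R_{n,p}(f,\mathcal G_r(A))\gtrsim n^{k/r-1}$, which exceeds $b_{n,p}$ by a power of $n$.*

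**5.2. Band-limited functions.**

**Theorem 5.2.** *Let $f\in\mathcal B_\ell$ and $2\le p\le\infty$. Then*
$$\liminf_{n\to\infty}r_n^{-1}R_{n,p}(f)\ge\frac{\kappa_pB_p(\ell)}{\sqrt{\pi\ell}}.$$

Theorems 4.2 and 5.2 give the first relation in (4).

**Corollary 5.1.** *For $f$ as in* (6) *and $2\le p\le\infty$,*
$$R_{n,p}(f)\sim\beta e^{-\ell^2/2}\,\frac{\kappa_pB_p(\ell)}{\sqrt{4\pi\ell}}\;\frac{e^{\ell\sqrt{\log n}}}{\sqrt n}.$$
*For $p=2$ the constant is $\beta e^{-\ell^2/2}/\sqrt{8\pi\ell}$.*

**Remark 3.** The rate depends on the behavior of the spectrum at its edge. For $f(x)=\sin(\ell x)/(\ell x)$ we have $M(t)=(2\ell)^{-1}\int_{-\ell}^\ell e^{ts-s^2/2}ds$. Hence $r_n\sim e^{-\ell^2/2}e^{\ell\sqrt{\log n}}/(2\ell\sqrt{n\log n})$.

## 6. Proofs of the Pointwise Results

### 6.1. A general lower bound

All our exact lower bounds come from the next lemma, proved in Section 8. It is a version, in slowly growing dimension, of the Hájek–Le Cam argument (see [8]). The use of a mixing density with polynomial tails to absorb band-limited perturbations comes from [15]. The variables $\zeta_j$ are independent standard real normal.

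**Lemma 6.1.** *Fix $g_0\in\mathcal G$ with $g_0(x)\gtrsim(1+|x|)^{-\mu}$ for an integer $\mu$, and put $h_0=g_0*\varphi$. Suppose that $\mathcal G'$ contains every density $g$ with $|g-g_0|\le\epsilon_0g_0$, for some $\epsilon_0>0$. For each $n$, let $u_1,\dots,u_d$ be real Schwartz functions, with $d=O(C)$, such that:*

(a) *$u_j^\star(0)=0$; $u_j^\star$ vanishes outside $[-C+\alpha,C-\alpha]$ for a fixed $\alpha>0$; and $u_j^\star$ and its first $\mu$ derivatives are bounded uniformly in $j$ and $n$;*

(b) *$\int(\sum_j\theta_ju_j)^2/h_0\le(1+o(1))|\theta|^2$, uniformly in $\theta\in\mathbb R^d$.*

*Let $\mathcal N$ be the $\mathbb L_p$ norm on a bounded interval, or the absolute value at a point, and let $r\in\{1,2\}$. Then, for $f$ as in Lemma 2.1,*
$$\inf_T\sup_{g\in\mathcal G'}\mathbb E\,\mathcal N(T-\Gamma_f)^r\ge(1-o(1))\,n^{-r/2}\,\mathbb E\,\mathcal N\Big(\sum_j\zeta_j\Gamma[u_j]\Big)^r,$$
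*where the $o(1)$ does not depend on $f$.*

We shall also use translation invariance. Replacing $f$ by $f(\cdot+a)$ and $y_0$ by $y_0-a$ changes neither $R_n(f,y_0)$ nor $R_{n,p}(f)$.

### 6.2. Proof of Theorem 3.1 (polynomial functions)

*Upper bound.* For $j\le k$ put $\Delta_j=K_C*\varphi^{(j)}-\varphi^{(j)}$. Its Fourier transform is $(K^\star(t/C)-1)(-it)^je^{-t^2/2}$, which vanishes for $|t|\le(1+\epsilon)C$. This transform and its first $k+1$ derivatives have $\mathbb L_1$ norms $O(n^{-1/2})$. Therefore
$$\mathbb E\widehat h^{(j)}-h^{(j)}=\Delta_j*g,\qquad|\Delta_j(x)|\lesssim n^{-1/2}(1+|x|)^{-k-1}. \tag{7}$$
Next, $n\operatorname{Var}\widehat h^{(j)}(y)\le(K_C^{(j)})^2*h(y)$ and $\|K_C^{(j)}\|_2^2\asymp C^{2j+1}$. By Plancherel's formula,
$$\tau^2:=\|K_C^{(k)}\|_2^2\le(1+2\epsilon)^{2k+1}\,nb_n^2/\beta^2 . \tag{8}$$
Since $h\le(2\pi)^{-1/2}$, Lemma 2.1 shows that the root mean squared error of (2) at $y_0$ is at most $((1+2\epsilon)^{k+1/2}+o(1))(2\pi)^{-1/4}b_n$. Let $\epsilon\to0$.

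*Lower bound.* We may assume $y_0=0$. For small $\lambda>0$, let $g_0$ be the mixture, with weights $1-\lambda$ and $\lambda$, of the uniform density on $[-\lambda,\lambda]$ and the density proportional to $(1+|x|)^{-2k-2}$. As $\lambda\to0$,
$$h_0\to\varphi\ \text{ in }\mathbb L_1\text{ and }\mathbb L_\infty,\qquad\int y^{2k}h_0\to\int y^{2k}\varphi. \tag{9}$$

Fix $\lambda$ and $a>0$. Fix a real even function $\psi$ such that $\psi^\star$ is smooth, takes values in $[0,1]$, and has compact support in $(-1,1)\setminus\{0\}$. Put $x_j=\pi j/C$ and
$$u_j(x)=\sqrt{\pi Ch_0(x_j)}\;\psi(Cx-\pi j)\qquad\text{for }|x_j|\le2a.$$
Condition (a) of Lemma 6.1 holds with $\mu=2k+2$.

We check (b). By Plancherel's formula,
$$\Big\|\sum_j\theta_j\sqrt{\pi C}\,\psi(C\cdot-\pi j)\Big\|_2^2\le\frac12\int_{-1}^1\Big|\sum_j\theta_je^{i\pi jt}\Big|^2dt=|\theta|^2 .$$
The function $h_0$ is Lipschitz, and $h_0(x)\gtrsim(1+|x|)^{-2k-2}$. Hence
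$$\big|\sqrt{h_0(x_j)/h_0(x)}-1\big|\lesssim|x-x_j|(1+|x-x_j|)^{k+1}.$$
So $u_j/\sqrt{h_0}$ differs from $\sqrt{\pi C}\psi(Cx-\pi j)$ by $O(C^{-1/2}(1+|Cx-\pi j|)^{-2})$. By the Cauchy–Schwarz inequality, the combination of these differences with coefficients $\theta_j$ has $\mathbb L_2$ norm $O(|\theta|/C)$. This proves (b).

Now let
$$W(x)=\sqrt\pi\sum_{j\in\mathbb Z}\zeta_j\psi^{(k)}(x-\pi j).$$
A product of two translates of $\psi^{(k)}$ has spectrum in $(-2,2)$. Poisson summation therefore shows that $W$ is stationary, with spectral density $t^{2k}\psi^\star(t)^2/(2\pi)$. Its variance $\sigma_\psi^2$ can be made arbitrarily close to $1/(\pi(2k+1))$.

For $|y|\le a$, Lemma 2.1 gives
$$\Gamma[u_j](y)=\beta C^{k+1/2}\Big[\sqrt{\pi h_0(y)}\,\psi^{(k)}(Cy-\pi j)+O\big(C^{-1}(1+|Cy-\pi j|)^{-2}\big)\Big].$$
If $|x_j|>2a$ and $|y|\le a$, then $|Cy-\pi j|\ge\pi|j|/2$. It follows that
$$\sum_{|x_j|\le 2a}\zeta_j\Gamma[u_j](y)=\beta C^{k+1/2}\big[\sqrt{h_0(y)}\,W(Cy)+D_n(y)\big], \tag{10}$$
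where
$$\sup_{|y|\le a}|D_n(y)|\lesssim C^{-1}\max_{|x_j|\le2a}|\zeta_j|+\sum_{|x_j|>2a}|j|^{-3}|\zeta_j| .$$
This bound tends to zero in mean square. Lemma 6.1 with $r=2$ gives
$$nR_n^2(f,0)\ge(1-o(1))\,\beta^2C^{2k+1}h_0(0)\,\sigma_\psi^2 .$$
Let $\sigma_\psi^2\to1/(\pi(2k+1))$ and $\lambda\to0$. ∎

### 6.3. Proof of Theorem 3.2 (band-limited functions)

**6.3.1. The leading term of the error.** We condition on $Y_1,\dots,Y_{n_0}$. Then $O=O_v$ for a fixed function $v$ with $\delta\le v\le1+\delta$. Put $q=P_\ell*h$. For $\operatorname{Im}z>0$ define
$$\chi(z,x)=\sqrt{\frac\ell\pi}\;\frac{e^{iCx}\,O(z)}{i(x-z)\,O(x)},\qquad Z(z)=\frac1{\sqrt N}\sum_{j>n_0}\big[\chi(z,Y_j)-\mathbb E\chi(z,Y)\big].$$
The function $Z$ is analytic. The next lemma is proved in Section 8.

**Lemma 6.2.** *Uniformly in $h\in\mathcal H$ and $\delta\le v\le1+\delta$,*
$$\widetilde\Gamma_n(y)-\Gamma_f(y)=\frac{\operatorname{Re}\big[F(y-iC)e^{-iCy}Z(y+i\ell)\big]}{\sqrt{\pi\ell N}}+\rho(y), \tag{11}$$
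*where $\mathbb E\|\rho\|_2^2+\mathbb E\|\rho\|_\infty^2=o(r_n^2)$. Moreover, for $z=y+i\ell$ and $z'=y'+i\ell$,*
$$|\mathbb E\chi(z,Y)\chi(z',Y)|+|\mathbb E\chi(z,Y)|\,|\mathbb E\chi(z',Y)|\lesssim\delta^{-1}e^{-\ell C}\sqrt{q(y)q(y')}. \tag{12}$$
*The same holds for the estimator* (1)*, with $v\equiv1$ and $n_0=0$.*

Directly from the definition,
$$\mathbb E|\chi(y+it,Y)|^2=\frac\ell t\,e^{P_t*\log v(y)}\,P_t*(h/v)(y)\le\frac2\delta\cdot\frac\ell t\,P_t*h(y). \tag{13}$$

Call $v$ *good* if $\|v-h-\delta\|_\infty\le\delta^2$. In that case $v\ge h$, and $v/(h+\delta)$ lies in $[1-\delta,1+\delta]$. Put $G=\exp\{P_t*\log(h+\delta)\}$. Jensen's inequality gives $P_t*(h+\delta)^{-1}\ge1/G$ and $G\le P_t*h+\delta$. Hence
$$G\cdot P_t*\frac h{h+\delta}\le G-\delta\le P_t*h .$$
For good $v$ we therefore have
$$\mathbb E|\chi(y+it,Y)|^2\le(1+o(1))\,\frac\ell t\,\min\big\{P_t*h(y),\ e^{P_t*\log(h+\delta)(y)}\big\}. \tag{14}$$

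Fourier inversion gives $\mathbb E\|\widetilde h-h\|_\infty\lesssim Cn_0^{-1/2}+n^{-1/2}$. By Markov's inequality,
$$\mathbb P(\widetilde h+\delta\text{ is not good})\lesssim n^{-1/4}\log n. \tag{15}$$

It remains to compare $h+\delta$ with a member of $\mathcal H$. For $\epsilon>0$ put $h_\epsilon=(h+\epsilon q)/(1+\epsilon)$. This belongs to $\mathcal H$, because $q=(P_\ell*g)*\varphi$. We have
$$h+\delta\le(1+\epsilon)\,h_\epsilon\Big(1+\frac\delta{\epsilon q}\Big),\qquad q(x)\gtrsim\frac{q(y)}{1+(x-y)^2}.$$
Take logarithms in the first inequality, integrate against $P_\ell(y-\cdot)$, and use the second with dominated convergence. For fixed $\epsilon,\eta>0$ this gives
$$s_{h+\delta}(y)\le(1+\epsilon+o(1))\,s_{h_\epsilon}(y)\quad\text{uniformly over $h\in\mathcal H$ and $y$ with }q(y)\ge\eta. \tag{16}$$

**6.3.2. Upper bound.** Use the identity $(\operatorname{Re}w)^2=\frac12|w|^2+\frac12\operatorname{Re}w^2$ together with (11) and (12). For good $v$, and also for $v\equiv1$, the conditional mean squared error at $y_0$ equals
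$$\frac{|F(y_0+iC)|^2}{2\pi\ell n}\;\mathbb E|\chi(y_0+i\ell,Y)|^2+o(r_n^2).$$

Suppose $v$ is good. If $q(y_0)\le S(\ell)$, the last expectation is at most $S(\ell)+o(1)$ by (14). Otherwise it is at most $(1+\epsilon)S(\ell)+o(1)$, by (14), (16) and the translation invariance of $\mathcal H$.

For arbitrary $v$, the conditional mean squared error is $O(r_n^2/\delta)$ by (13). By (15), the values of $v$ that are not good contribute $o(r_n^2)$. Letting $\epsilon\to0$ proves the upper bound.

For $v\equiv1$ the expectation equals $q(y_0)$. Since $P_\ell*\varphi$ is largest at $0$, the supremum of $q(y_0)$ over $\mathcal H$ is $(P_\ell*\varphi)(0)$. This proves the assertion about (1).

**6.3.3. Lower bound.** Fix $g\in\mathcal G$ and $\lambda\in(0,1)$, and put $g_0=(1-\lambda)g+\lambda P_1$. Then $h_0(x)\gtrsim(1+x^2)^{-1}$ and
$$s_{h_0}\ge(1-\lambda)\,s_h. \tag{17}$$
Let $\mathcal U$ be the space of functions $w(z)=\int_0^\infty e^{isz}\psi(s)\,ds$, with $\psi$ complex, smooth and compactly supported in $(0,\infty)$. The next lemma is proved in Section 8.

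**Lemma 6.3.** *There is an orthonormal basis $(\phi_j)$ of $H^2$ such that $w_j=O_{h_0}\phi_j$ belongs to $\mathcal U$ for every $j$.*

Fix $m$. For $j\le m$ put
$$u_{2j-1}(x)=\sqrt2\operatorname{Re}[e^{-iCx}w_j(x)],\qquad u_{2j}(x)=\sqrt2\operatorname{Re}[ie^{-iCx}w_j(x)].$$
These functions satisfy condition (a) of Lemma 6.1 with $\mu=2$. Put $w=\sum_j(\theta_{2j-1}+i\theta_{2j})w_j$. By the Riemann–Lebesgue lemma,
$$\int\frac{(\sum\theta_ju_j)^2}{h_0}=\int\frac{|w|^2}{h_0}+\operatorname{Re}\int e^{-2iCx}\,\frac{w^2}{h_0}=(1+o(1))|\theta|^2 .$$
Thus (b) holds as well.

Let $(y_n)$ be any real sequence, and replace $f$ by $f(\cdot+y_n)$. For $w\in\mathcal U$, Lemmas 2.1 and 2.2(ii) give, uniformly for bounded $y$,
$$\begin{aligned}\Gamma\big[\operatorname{Re}(e^{-iC\cdot}w)\big](y)&=\operatorname{Re}\int e^{-i(C-s)y}F(y_n-iC+y+is)\,\psi(s)\,ds\\&=\operatorname{Re}\big[F(y_n-iC)\,e^{-i(C-\ell)y}\,w(y+i\ell)\big]+o(M(C)).\end{aligned}$$
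Here $F$ still refers to the original $f$. Put $\zeta_j'=(\zeta_{2j-1}+i\zeta_{2j})/\sqrt2$, and let $\xi_m$ be obtained by keeping the first $m$ terms in (5). Then
$$\sum_{j\le2m}\zeta_j\Gamma[u_j](y)=\frac{\operatorname{Re}\big[F(y_n-iC)\,e^{-i(C-\ell)y}\,O_{h_0}(y+i\ell)\,\xi_m(y)\big]}{\sqrt{\pi\ell}}+o(M(C))\,|\zeta| . \tag{18}$$

Take $y_n=y_0$ and $y=0$. Lemma 6.1 with $r=2$ gives
$$R_n^2(f,y_0)\ge\frac{|F(y_0+iC)|^2}{2\pi\ell n}\;s_{h_0}(0)\,\mathbb E|\xi_m(0)|^2-o(r_n^2).$$
As $m\to\infty$, $\mathbb E|\xi_m(0)|^2\to1$. By (17), $s_{h_0}(0)$ can be taken arbitrarily close to $S(\ell)$. ∎

## 7. Proofs of the Results for the $\mathbb L_p(\mathbb R)$-Risk

We use repeatedly that $\|u\|_p\le\|u\|_2^{2/p}\|u\|_\infty^{1-2/p}\le\|u\|_2+\|u\|_\infty$.

### 7.1. Proof of Theorem 4.1 (upper bound for polynomial functions)

*Bias.* By Jensen's inequality, $\mathbb EX^{2k}\le\mathbb EY^{2k}\le A$. By (7), the bias at $y$ is at most a constant times
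$$n^{-1/2}\int\frac{(1+|x|)^kg(x)}{1+|y-x|}\,dx .$$
Its $\mathbb L_2$ and $\mathbb L_\infty$ norms are $O(n^{-1/2})=o(b_n)$.

*Terms of lower order.* For $j<k$ put $V_j=F^{(j)}(\widehat h^{(j)}-\mathbb E\widehat h^{(j)})$. Then
$$\mathbb E\|V_j\|_2^2\lesssim\frac1n\iint(1+|y|)^{2k}K_C^{(j)}(y-x)^2h(x)\,dx\,dy\lesssim\frac{C^{2k-1}}n .$$
Multiplication by a polynomial does not enlarge the spectrum. So $V_j$ has spectrum in $[-2C,2C]$, and $\|V_j\|_\infty\lesssim C^{1/2}\|V_j\|_2$. Hence $\mathbb E\|V_j\|_p\lesssim C^k/\sqrt n=o(b_n)$.

*Leading term.* This term is $\beta\tau n^{-1/2}U$, where $U=\sqrt n(\widehat h^{(k)}-\mathbb E\widehat h^{(k)})/\tau$. By (8), it suffices to show that $\mathbb E\|U\|_p\le(1+o(1))\,b_{n,p}/b_n$.

The variable $U(y)$ is a sum of i.i.d. centered terms bounded by some $\lambda_n\lesssim\sqrt{C/n}$. Its variance is at most $\omega(y)$, where $\omega=\tau^{-2}(K_C^{(k)})^2*h$. As $\omega$ is the convolution of $\varphi$ with a density, $\|\omega\|_s\le\|\varphi\|_s$ for $1\le s\le\infty$. This settles $p=2$.

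For even $\nu\ge4$, expand $\mathbb EU^\nu$ over the partitions of $\{1,\dots,\nu\}$ into blocks of size at least two. A partition with $j$ blocks contributes at most $\omega^j\lambda_n^{\nu-2j}$. Since $\omega\le1$ and $\lambda_n\le1$,
$$\mathbb EU(y)^\nu\le(\nu-1)!!\;\omega(y)^{\nu/2}+\nu^\nu\lambda_n^2\,\omega(y). \tag{19}$$

Let $2<p<\infty$. Fix an even $\nu>p$ and $\eta>0$. Lindeberg's theorem and the uniform integrability supplied by (19) give $\mathbb E|U(y)|^p\le m_p^p\,\omega(y)^{p/2}+o(1)$, uniformly in $y$ and $g$. We use this on $\{\omega>\eta\}$, a set of measure at most $1/\eta$. On the complement we use (19) and the inequality $|U|^p\le aU^2+c_aU^\nu$, valid for any $a>0$ with a suitable $c_a$. This yields
$$\mathbb E\|U\|_p^p\le m_p^p\|\varphi\|_{p/2}^{p/2}+a+c_a(\nu-1)!!\,\eta+o(1).$$
Let $\eta\to0$ and then $a\to0$.

For $p=\infty$ we pass through a high moment, as in [9] and [15], but keep track of the constant. Bernstein's inequality $\|U'\|_\infty\le2C\|U\|_\infty$, applied near a maximum point of $|U|$, gives $\|U\|_\infty^\nu\le C(\nu+1)\|U\|_\nu^\nu$. By (19),
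$$\mathbb E\|U\|_\infty\le\big(C(\nu+1)\big)^{1/\nu}\Big((\nu-1)!!\,\|\varphi\|_\infty^{\nu/2-1}+\nu^\nu\lambda_n^2\Big)^{1/\nu}.$$
Take $\nu$ even with $\nu\sim2\log C=\log\log n$. Then $C^{1/\nu}\to\sqrt e$, $((\nu-1)!!)^{1/\nu}\sim\sqrt{\nu/e}$, and $\nu^\nu\lambda_n^2\to0$. The right-hand side is therefore equivalent to $(2\pi)^{-1/4}\sqrt{\log\log n}$. ∎

### 7.2. Proof of Theorem 4.2 (upper bound for band-limited functions)

We keep the notation of 6.3.1. Partition $\mathbb R$ into intervals $I_j$ of length $\ell/2$ centered at $j\ell/2$. Let $\mathcal C_j$ be the circle of radius $\ell/2$ centered at $j\ell/2+i\ell$, and put $q_j=q(j\ell/2)$. Comparing Poisson kernels gives
$$P_t*h(y)\asymp q_j\quad\text{for $y+it$ on or inside }\mathcal C_j,\qquad\sum_jq_j\lesssim1. \tag{20}$$
By Cauchy's formula, any random analytic function $G$ on the upper half-plane satisfies, for $r\in\{2,4\}$,
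$$\mathbb E\sup_{y\in I_j}\big(|G(y+i\ell)|^r+|G'(y+i\ell)|^r\big)\lesssim\sup_{z\in\mathcal C_j}\mathbb E|G(z)|^r. \tag{21}$$

Put $U(y)=Z(y+i\ell)$ and $a_n(y)=e^{-i\ell y}F(y-iC)/M(C)$, so that $|a_n|\le1$. For arbitrary $v$, relations (13), (20) and (21) give $\mathbb E\|U\|_p\lesssim\delta^{-1/2}$. By (15), the values of $v$ that are not good are negligible. In view of (11), it remains to prove that
$$\limsup_n\mathbb E\big\|\operatorname{Re}[a_n(y)e^{-i(C-\ell)y}U(y)]\big\|_p\le\kappa_pB_p(\ell) \tag{22}$$
along any sequence of densities $h=h_n$ and good functions $v=v_n$. We may pass to subsequences.

For $p=2$, relations (12) and (14) bound the expected squared norm by $(\frac12+o(1))\int q=\frac12+o(1)$. This proves (22), since $\kappa_2^2=\frac12$ and $B_2(\ell)=1$.

Now let $2<p\le\infty$. Fix $\epsilon,\eta\in(0,1)$ and an integer $L$. Let $D$ be the union of the intervals $I_j$ with $q_j>\eta$. There are $O(1/\eta)$ of them, and $q\gtrsim\eta$ on $D$. The implied constants below do not depend on $\epsilon$, $\eta$ or $L$.

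*Step 1: the complement of $D$.* On $\mathcal C_j$ we have $|\chi|^2\lesssim1/\delta$, and $\mathbb E|\chi|^2\lesssim q_j$ by (14). Hence $\mathbb E|Z|^4\lesssim q_j^2+q_j/(\delta N)$ there. Summing (21) over the indices with $q_j\le\eta$ gives $\mathbb E\sup_{D^c}|U|^4\lesssim\eta+o(1)$. Since also $\mathbb E\|U\|_2^2\lesssim1$, Hölder's inequality yields
$$\mathbb E\|U\|_{\mathbb L_p(D^c)}\lesssim\eta^{(1-2/p)/4}+o(1).$$

*Step 2: discretization on $D$.* Cut each interval of $D$ into $L$ equal pieces. Let $y_1,\dots,y_d$ be the midpoints of all the pieces. Their number is bounded, so we may assume it constant. A superscript $\flat$ will mean that a function is replaced on each piece by its value at the midpoint.

Put $V(y)=O_{h_\epsilon}(y+i\ell)\,\xi(y)$. By Jensen's inequality, $\mathbb E|(O_{h_\epsilon}\Xi)(y+it)|^2\le(\ell/t)P_t*h_\epsilon(y)$. Apply (20) and (21) to $Z$, and, with $h_\epsilon$ in place of $h$, to $O_{h_\epsilon}\Xi$. This gives
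$$\mathbb E\|U-U^\flat\|_{\mathbb L_p(D)}+\mathbb E\|V-V^\flat\|_{\mathbb L_p(D)}\lesssim1/L .$$
In particular, $\mathbb E\|V^\flat\|_{\mathbb L_p(D)}\le B_p(\ell)+O(1/L)$.

By Lemma 2.2(ii), the oscillation of $a_n$ on a piece tends to zero, uniformly in the location of the piece. Since $C-\ell\to\infty$, we obtain
$$\big\|\operatorname{Re}[a_n(y)e^{-i(C-\ell)y}U^\flat(y)]\big\|_{\mathbb L_p(D)}\le(\kappa_p+o(1))\,\|U^\flat\|_{\mathbb L_p(D)},$$
with a deterministic $o(1)$.

*Step 3: Gaussian comparison.* Put $z_j=y_j+i\ell$ and $W_j=Z(z_j)/O(z_j)$. Since $h\le v$, for every $c\in\mathbb C^d$,
$$\mathbb E\Big|\sum_jc_jW_j\Big|^2\le\frac\ell\pi\int\Big|\sum_j\frac{c_j}{x-z_j}\Big|^2dx=\mathbb E\Big|\sum_jc_j\,\xi(y_j)\Big|^2 .$$
By (12), $\mathbb EW_jW_{j'}\to0$. The independent summands of $W_j$ are $O((\delta N)^{-1/2})$. By Lindeberg's theorem, along a subsequence, $(W_j)$ and $(\xi(y_j))$ converge in law to circularly symmetric Gaussian vectors $W^\infty$ and $\xi^\infty$. The covariance of $W^\infty$ is dominated by that of $\xi^\infty$.

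Thus $\xi^\infty$ has the law of $W^\infty$ plus an independent centered vector. By Jensen's inequality, $\mathbb E\mathcal N(W^\infty)\le\mathbb E\mathcal N(\xi^\infty)$ for every seminorm $\mathcal N$ on $\mathbb C^d$.

Let $\mathcal N_n(w)$ be the $\mathbb L_p(D)$ norm of the step function with values $s_{h_\epsilon}(y_j)^{1/2}w_j$. The weights lie in $[0,1]$, so we may assume that they converge. By (16),
$$|O(z_j)|^2=s_v(y_j)\le(1+\epsilon+o(1))\,s_{h_\epsilon}(y_j).$$
Second moments are bounded, so expectations converge, and
$$\limsup_n\mathbb E\|U^\flat\|_{\mathbb L_p(D)}\le\sqrt{1+\epsilon}\,\lim_n\mathbb E\,\mathcal N_n(W)\le\sqrt{1+\epsilon}\,\lim_n\mathbb E\|V^\flat\|_{\mathbb L_p(D)} .$$

Together, the three steps bound the left-hand side of (22) by
$$\sqrt{1+\epsilon}\;\kappa_pB_p(\ell)+O(1/L)+O\big(\eta^{(1-2/p)/4}\big).$$
Let $L\to\infty$ and $\epsilon,\eta\to0$. ∎

### 7.3. Proof of Theorem 5.1 (lower bounds for polynomial functions)

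(i) Use the family of Section 6.2. By (9), for small $\lambda$ the class $\mathcal G_{2k}(A)$ satisfies the assumption of Lemma 6.1. That lemma with $r=1$, together with (10), gives
$$\sqrt n\,R_{n,p}(f,\mathcal G_{2k}(A))\ge(1-o(1))\,|\beta|\,C^{k+1/2}\Big(\mathbb E\big\|\sqrt{h_0}\,W(C\,\cdot)\big\|_{\mathbb L_p[-a,a]}-o(1)\Big).$$

The Gaussian process $W$ has a spectral density, so it is ergodic. For $p<\infty$, the last norm therefore converges almost surely to $\sigma_\psi m_p(\int_{-a}^ah_0^{p/2})^{1/p}$. Apply Fatou's lemma. Then let $a\to\infty$, $\sigma_\psi^2\to1/(\pi(2k+1))$ and $\lambda\to0$.

For $p=\infty$, fix $\eta\in(0,1)$. The covariance of $W$ tends to zero at infinity. Hence $[-aC,aC]$ contains a number of points proportional to $C$ at which the correlations of $W$ are at most $\eta$. The Sudakov–Fernique comparison with independent variables gives
$$\mathbb E\sup_{[-aC,aC]}|W|\ge(1-o(1))\,\sigma_\psi\sqrt{2(1-\eta)\log C}.$$
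Multiply by $\min_{[-a,a]}\sqrt{h_0}$, and recall that $2\log C=\log\log n$. Let $\eta,a\to0$, and conclude as before.

(ii) Let $g_1$ be uniform on an interval around $0$, so short that $\int|y|^r(g_1*\varphi)<A$. Put
$$g_2=(1-1/n)\,g_1+g_1(\cdot-a)/n,\qquad a=cn^{1/r}.$$
If $c>0$ is small, both densities belong to $\mathcal G_r(A)$ for large $n$. On $[a,a+1]$, the two functionals differ by at least a constant times $a^k/n$.

The law of the sample under $g_2$ is at least $(1-1/n)^n\ge1/4$ times its law under $g_1$. By the triangle inequality, the two risks of any estimator add up to at least a quarter of the $\mathbb L_p$ distance between the functionals. This is $\gtrsim n^{k/r-1}$. ∎

### 7.4. Proof of Theorem 5.2 (lower bound for band-limited functions)

Use the family of 6.3.3, with $y_n$ chosen so that $|F(y_n-iC)|\sim M(C)$. For any continuous complex function $G$ on $[-a,a]$ and any real numbers $\vartheta_n$,
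$$\big\|\operatorname{Re}[e^{i\vartheta_n-i(C-\ell)y}G(y)]\big\|_{\mathbb L_p[-a,a]}\longrightarrow\kappa_p\|G\|_{\mathbb L_p[-a,a]},$$
as one sees by uniform approximation of $G$ with step functions. Lemma 6.1 with $r=1$, relation (18) and Fatou's lemma now give
$$\liminf_nr_n^{-1}R_{n,p}(f)\ge\frac{\kappa_p}{\sqrt{\pi\ell}}\;\mathbb E\big\|\sqrt{s_{h_0}}\,\xi_m\big\|_{\mathbb L_p[-a,a]} .$$

By Dini's theorem, $\sum_{j>m}|\phi_j|^2\to0$ locally uniformly. So (21) gives $\mathbb E\sup_{[-a,a]}|\xi-\xi_m|^2\to0$. Let $m\to\infty$ and then $a\to\infty$. Finally use (17), let $\lambda\to0$, and take the supremum over $h\in\mathcal H$. ∎

## 8. Proofs of the Technical Lemmas

*Proof of Lemma 2.3.* For $L>0$, the function $\log|z+iL|$ is the Poisson integral of its boundary values. Hence
$$P_\ell*\log P_L(y)=\log\frac{L}{\pi(y^2+(L+\ell)^2)}.$$
The Kullback–Leibler divergence is nonnegative, so $\int P_\ell\log h\le\int P_\ell\log P_\ell=-\log(4\pi\ell)$. This is the upper bound on $S(\ell)$.

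For $h=P_L*\varphi$, Jensen's inequality gives $\log h\ge\varphi*\log P_L$. A second application of it gives
$$s_h(y)\ge\sigma_L(y):=\frac L{\pi(y^2+1+(L+\ell)^2)} .$$
Taking $L=\sqrt{\ell^2+1}$ and $y=0$ gives the lower bound on $S(\ell)$. It also follows that $B_p(\ell)>0$.

For every $h\in\mathcal H$ we have $\mathbb E\|\sqrt{s_h}\,\xi\|_2^2=\int s_h\le\int P_\ell*h=1$. If $s_h\not\equiv0$, then (20) and (21), applied to $O_h\Xi$, give $\mathbb E\|\sqrt{s_h}\,\xi\|_\infty^2\lesssim1$. Hence $B_2(\ell)\le1$ and $B_p(\ell)<\infty$.

Finally, as $L\to\infty$, the variable $\int\sigma_L|\xi|^2$ has mean $\int\sigma_L\to1$. Its variance is at most
$$\|\sigma_L\|_\infty\|\sigma_L\|_1\int\frac{4\ell^2}{4\ell^2+x^2}\,dx\longrightarrow0 .$$
Fatou's lemma gives $B_2(\ell)\ge1$. ∎

*Proof of Lemma 6.1.* After multiplying the $u_j$ by a common factor $1-o(1)$, we may assume that (b) holds with constant $1$.

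Define real Schwartz functions $\gamma_j$ by $\gamma_j^\star(t)=e^{t^2/2}u_j^\star(t)$. Then $\gamma_j*\varphi=u_j$ and $\int\gamma_j=0$. By (a) and integration by parts,
$$(1+|x|)^\mu|\gamma_j(x)|\lesssim C^{\mu+1}e^{-\alpha C}\sqrt n,\qquad(1+|x|)^\mu|u_j(x)|\lesssim C .$$
Let $\Theta$ be the ball of radius $C^3$ in $\mathbb R^d$. For large $n$, the function $g_\theta=g_0+n^{-1/2}\sum\theta_j\gamma_j$ is a density in $\mathcal G'$ for every $\theta\in\Theta$.

The corresponding density of the observations is $h_0(1+n^{-1/2}\theta\cdot\sigma)$, where $\sigma=(u_j/h_0)_j$. We have $|\sigma|\lesssim C^{3/2}$, $\int\sigma h_0=0$, and $J:=\int\sigma\sigma^\top h_0\preceq I$.

Give the statistician an additional independent observation $G\sim N((I-J)\theta,\,I-J)$. This cannot increase the minimax risk. Put $\Lambda=G+n^{-1/2}\sum_i\sigma(Y_i)$. By Taylor's formula, the log-likelihood ratio of $\theta$ against $0$ is
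$$\theta\cdot\Lambda-\tfrac12|\theta|^2+\rho_n(\theta),\qquad\sup_\Theta|\rho_n|\le C^6\Big\|\frac1n\sum_i\sigma(Y_i)\sigma(Y_i)^\top-J\Big\|+\frac{C^{O(1)}}{\sqrt n}.$$
Under every parameter in $\Theta$, the right-hand side has expectation at most $C^{O(1)}/\sqrt n$. Also $\mathbb E_\theta\Lambda=\theta$ and $\mathbb E_\theta|\Lambda-\theta|^2\le2d$.

Put the uniform prior on $\Theta$. Then $|\theta|>C^3-2C$ has probability at most $2d/C^2$, and so does $|\Lambda-\theta|>C$. Thus the event
$$\big\{\sup\nolimits_\Theta|\rho_n|\le n^{-1/4},\ \ |\Lambda|\le C^3-C\big\},$$
which depends only on the data, has probability tending to one. On this event, the posterior density is at least $e^{-2n^{-1/4}}$ times the $N(\Lambda,I)$ density on the ball $|\theta-\Lambda|\le C$.

The functional is affine in $\theta$, with linear part $V\theta=n^{-1/2}\sum\theta_j\Gamma[u_j]$. For any function $b$, convexity gives
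$$\mathcal N(b-V\zeta)^r+\mathcal N(b+V\zeta)^r\ge2\,\mathcal N(V\zeta)^r .$$
Hence the Bayes risk is at least $(1-o(1))\,\mathbb E[\mathcal N(V\zeta)^r\mathbf 1_{|\zeta|\le C}]$.

Finally, $|\zeta|$ and $\zeta/|\zeta|$ are independent. The fraction of $\mathbb E\,\mathcal N(V\zeta)^r$ lost through the indicator is therefore
$$\frac{\mathbb E|\zeta|^r\mathbf 1_{|\zeta|>C}}{\mathbb E|\zeta|^r}\le\frac{\mathbb E|\zeta|^{r+2}}{C^2\,\mathbb E|\zeta|^r}=\frac{d+r}{C^2}\longrightarrow0 .\qquad∎$$

*Proof of Lemma 6.2.* We use the bounds
$$|h(x+it)|\le e^{t^2/2}h(x),\qquad\delta\le|O|^2\le1+\delta .$$
The first follows from $|\varphi(x+it)|=e^{t^2/2}\varphi(x)$. The second holds throughout the upper half-plane. Since $h$ is integrable and vanishes at infinity, these bounds justify the contour shifts below. The real line is reached through the almost everywhere boundary convergence of $O$ and dominated convergence.

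Write $u=x-y$. We have $k_n(y,x)=\pi^{-1}\operatorname{Re}\int_0^Ce^{itu}F(y-it)\,dt$, and
$$\partial_t\big[e^{itu}F(y-it)\big]=(\ell+iu)\,e^{itu}F(y-it)+e^{itu}Q(y,t).$$
Integrating over $[0,C]$ and adding $d_n$ gives
$$k_n(y,x)+d_n(y,x)=\frac{\operatorname{Re}[F(y-iC)e^{-iCy}\chi(y+i\ell,x)]}{\sqrt{\pi\ell}}+\varrho(y,x),$$
where
$$\varrho(y,x)=-\frac1\pi\operatorname{Re}\frac{F(y)+\int_0^Ce^{itu}Q(y,t)\,dt}{\ell+iu}.$$
So $\rho$ is the sum of three terms: the centered average of $\varrho(y,Y_j)$, the bias $\mathbb Ek_n(y,Y)-\Gamma_f(y)$, and $\mathbb Ed_n(y,Y)$.

*The centered average.* By Lemma 2.2(iii), $|\varrho(y,x)|\le o(M(C))/|\ell+iu|$. So the expected squared $\mathbb L_2$ norm is $o(r_n^2)$.

For the uniform norm, put $E_N(t)=N^{-1}\sum_{j>n_0}e^{itY_j}-h^\star(t)$, so that $\mathbb E|E_N(t)|^2\le1/N$. Since $(\ell+iu)^{-1}=\int_0^\infty e^{-\ell s-isu}ds$, the uniform norm is at most
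$$\int_0^\infty e^{-\ell s}\Big(M(0)\,|E_N(-s)|+\int_0^C\sup_y|Q(y,t)|\;|E_N(t-s)|\,dt\Big)ds .$$
By Minkowski's inequality and Lemma 2.2(iii), its mean square is $o(r_n^2)$.

*The bias.* By Lemma 2.1, $\Gamma_f(y)-\mathbb Ek_n(y,Y)=\int\Delta(y,x)g(x)\,dx$, where
$$\Delta(y,x)=\frac1\pi\operatorname{Re}\int_C^\infty e^{itu}F(y-it)\,e^{-t^2/2}dt .$$
For $t\ge C$, Lemma 2.2(i) gives $M(t)e^{-t^2/2}\le r_ne^{-(C-\ell)(t-C)}$. Hence $|\Delta|\lesssim r_n/C$. One integration by parts, using $|\partial_t[F(y-it)]|\lesssim M(t)$, also gives $|\Delta|\lesssim r_n/|u|$. Thus $|\Delta|\lesssim r_n/(C+|u|)$. The $\mathbb L_2$ and $\mathbb L_\infty$ norms of the bias are therefore $O(r_nC^{-1/2})$.

*The mean of the correction.* For $z=y+i\ell$, the function $x\mapsto(O(z)/O(x)-1)/(x-z)$ is bounded and analytic in the upper half-plane, because the singularity at $z$ is removable. Shift the contour to $\operatorname{Im}x=C$. There $|e^{iCx}|=e^{-C^2}$, while $|h|$ grows by a factor of at most $e^{C^2/2}$. Hence
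$$|\mathbb Ed_n(y,Y)|\lesssim\delta^{-1/2}\,r_n\int\frac{h(x)\,dx}{C+|x-y|}.$$
The $\mathbb L_2$ and $\mathbb L_\infty$ norms of this function are $O(r_n(\delta C)^{-1/2})=o(r_n)$. This proves (11).

For (12), shift the contours to $\operatorname{Im}x=\ell/2$, which crosses no pole. On that line,
$$|\chi(y+i\ell,x)|\lesssim\delta^{-1/2}e^{-\ell C/2}\,P_\ell(y-\operatorname{Re}x)^{1/2},\qquad|h(x)|\lesssim h(\operatorname{Re}x).$$
The Cauchy–Schwarz inequality now gives (12). ∎

*Proof of Lemma 6.3.* Write $O=O_{h_0}$. This function is bounded. Also $|1/O(z)|\lesssim|z+i|$, because $1/h_0(x)\lesssim1+x^2$. The space $\mathcal U\subset H^2$ is stable under multiplication by $z$, so $\mathcal U/O\subset H^2$. By the Gram–Schmidt procedure, it suffices to show that $\mathcal U/O$ is dense in $H^2$.

The functions $\phi\in H^2$ with $z\phi\in H^2$ are dense, since $\phi/(1-i\eta z)\to\phi$ as $\eta\downarrow0$ for every $\phi\in H^2$. For such a function, both $O\phi$ and $zO\phi$ belong to $H^2$. By the Paley–Wiener theorem, $O\phi(z)=\int e^{isz}\psi(s)\,ds$, where $\psi$ is supported in $[0,\infty)$ and $\psi,\psi'\in\mathbb L_2(\mathbb R)$.

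Translate $\psi$ slightly to the right, cut it off smoothly, and mollify. This approximates $\psi$ and $\psi'$ in $\mathbb L_2$ by means of smooth functions with compact support in $(0,\infty)$. We obtain $w\in\mathcal U$ for which
$$\|w/O-\phi\|_2^2=\int\frac{|w-O\phi|^2}{h_0}\lesssim\int(1+x^2)\,|w-O\phi|^2\,dx$$
is arbitrarily small. ∎
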